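# A $\mathcal{VU}$-algorithm with linear storage and superlinear convergence at strong minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic, parameter-free algorithm for minimizing a convex function on $\mathbb{R}^n$. Its oracle returns a value and one subgradient, and must repeat its answer when a point is repeated. The algorithm stores a fixed number of vectors, averages $O(n)$ operations per oracle call, and converges globally in objective value. If a primal-dual track leads to a strong minimizer, it converges superlinearly in the total number of calls. No assumption is made on the quality of the computed subspaces, gradients or Hessians. At such a minimizer, every sufficiently small accuracy $\varepsilon$ is reached with $O(n\log(1/\varepsilon))$ bits of memory, which is the optimal order. Under an additional Hölder condition it is reached in $O(\log\log(1/\varepsilon))$ calls. These rates are asymptotic, and the eventual number of calls per iteration is bounded by a polynomial, of high degree, in $n$ and a condition number.

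**Keywords** Convex minimization, $\mathcal{VU}$-decomposition, limited memory, oracle complexity, superlinear convergence.

## 1 Introduction and motivation

The subject of this paper is the problem
$$\min_{x\in\mathbb{R}^n} f(x)$$
for a convex function $f:\mathbb{R}^n\to\mathbb{R}$ given by an oracle. At $x$ the oracle returns $f(x)$ and some $g(x)\in\partial f(x)$. The choice of $g(x)$ is arbitrary but *repeatable*: the same point always receives the same answer.

The $\mathcal{VU}$-theory of [LOS00] separates the directions in which $f$ has a kink from those in which a Newton step makes sense. Mifflin and Sagastizábal [MS05] built a bundle method on this theory, and their Theorem 15 gives superlinear convergence of its outer iterates. Their hypothesis on $f$, called (S)(a), is that a primal-dual track leads to a strong minimizer. They also make assumptions about the run. In particular, (S)(c)-(e) require the computed $\mathcal U$-gradients, $\mathcal U$-bases and $\mathcal U$-Hessians to be accurate enough. The theorem does not bound the number of oracle calls in an outer iteration. Moreover, the method stores a bundle and two matrices, which can amount to order $n^2$ numbers. The concluding remarks of [MS05] suggest aggregation or limited memory updates for large problems, and predict that either one will destroy the superlinear rate.

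Later work has improved the rate analysis or the storage. Identification of $\mathcal V$ by a bundle procedure is studied in [DSS09]. The method of [LW19] is locally quadratic on nondegenerate finite max-functions, given Hessians and a suitable initial bundle. That of [CD22] is superlinear at sharp minimizers when the optimal value is known. The closest results on the rate are in [GU26a], [GU26b]. They give superlinear convergence of serious steps for lower-$C^2$ functions with a growth condition, and of all steps for certain finite max-functions. These methods store a bundle of Taylor expansions, and need second derivatives when the growth is quadratic. A first-order bundle method converges linearly under quadratic growth if it keeps as many cuts as there are smooth pieces [LZ26].

For storage linear in $n$, the closest result is that of [DJ22]. Under quadratic growth and a smooth substructure, their method needs $O(\log^3(1/\varepsilon))$ calls locally, with dimension-free constants. For general Lipschitz convex functions at high accuracy, [BZJ23] uses $O(n\log(1/\varepsilon))$ bits and $(O(\log(1/\varepsilon)))^n$ calls. For smooth functions, restarted conjugate gradient methods combine linear storage with a superlinear rate [Coh72]. We know of no counterpart in the literature for the nonsmooth functions of [MS05].

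This paper supplies one. Our algorithm keeps a number of vectors that does not depend on $n$ or $f$. Under (S)(a) alone, and indeed under a pointwise expansion that it implies, Theorem 13 shows that:

- convergence is superlinear, and the number of calls per iteration is eventually bounded by a polynomial in $n$ and a condition number;
- for small $\varepsilon$, the memory needed for accuracy $\varepsilon$ is at most an absolute constant times $n\log(1/\varepsilon)$ bits;
- if the expansion has a Hölder remainder, $O(\log\log(1/\varepsilon))$ calls suffice.

The subdifferential at the minimizer need not be polyhedral. The algorithm is not told the optimal value, the dimension of $\mathcal V$ or any constant. Thus small storage does not by itself force the loss of speed anticipated in [MS05]. The result is asymptotic for each $f$, so it is consistent with worst-case memory lower bounds such as [MSSV22].

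We retain the predictor-corrector pattern of [LOS00] and [MS05] but change the bundle. Ours is traced out by $2n$ constant-step subgradient runs, each with a different linear tilt, and it is regenerated whenever it is needed. Its covariance matrix reveals the normal space of the track. Two least squares problems then replace the two quadratic programs of [MS05].

Several ingredients are borrowed. Recomputation in place of storage is a standard device, also used in [BZJ23]. Cancellation of the normal components of successive subgradients is studied in [BPR20] and exploited in [DJ22]. Our linear systems are solved by the Faddeev-Le Verrier recursion, whose use for singular matrices appears in [Dec65].

Section 2 develops the local theory, and Section 3 the bundle subroutine. The algorithm is stated in Section 4 and analyzed in Section 5, with the longer estimates placed in Appendix A.

We write $|\cdot|$ for the Euclidean norm and its operator norm, $|\cdot|_1$ for the $\ell_1$-norm, and $e_1,\dots,e_n$ for the coordinate vectors. An *operation* is an arithmetic operation, a comparison, a square root or a rounding. A constant is *absolute* if it depends on no problem data, including $n$.

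## 2 $\mathcal{VU}$-theory

### 2.1 An expansion on two scales

Let $\bar x$ minimize $f$, and put $\bar f:=f(\bar x)$, $\mathcal V:=\operatorname{lin}\partial f(\bar x)$ and $\mathcal U:=\mathcal V^\perp$. The orthogonal projections of $z$ on these subspaces are denoted by $z_{\mathcal V}$ and $z_{\mathcal U}$, and are regarded as vectors in $\mathbb{R}^n$. For $t>0$ define
$$\sigma(w):=\max_{g\in\partial f(\bar x)}g^\top w,\qquad D_tz:=\sqrt t\,z_{\mathcal U}+t\,z_{\mathcal V},\qquad f_t(z):=\frac{f(\bar x+D_tz)-\bar f}{t}.$$

**Definition 1** The minimizer $\bar x$ satisfies **(E)** if $0\in\operatorname{ri}\partial f(\bar x)$ and there are a symmetric positive definite operator $H$ on $\mathcal U$ and a symmetric bilinear map $Q:\mathcal U\times\mathcal U\to\mathcal V$ such that, for all $u\in\mathcal U$ and $v\in\mathcal V$,
$$\lim_{t\downarrow0}f_t(u+v)=\varphi(u+v):=\tfrac12u^\top Hu+\sigma\big(v-\tfrac12Q(u,u)\big).$$
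It satisfies **(E$_\beta$)**, where $0<\beta\le1/2$, if in addition $f_t-\varphi=O(t^{2\beta})$ uniformly on each bounded set. □

Either subspace may be $\{0\}$. Under (E) we fix a *condition number* $\Lambda\ge1$ such that, for all $w\in\mathcal V$ and $u\in\mathcal U$,
$$|w|/\Lambda\le\sigma(w)\le\Lambda|w|,\qquad |u|^2/\Lambda\le u^\top Hu\le\Lambda|u|^2,\qquad |Q(u,u)|\le\Lambda|u|^2 .$$

We use only the following consequences of hypothesis (S)(a); see [MS05, Definitions 1 and 10, equation (2), Lemma 3(ii)]. First, $0\in\operatorname{ri}\partial f(\bar x)$. Second, there is a $C^2$ map $\nu$ from a neighborhood of $0$ in $\mathcal U$ to $\mathcal V$, with $\nu(u)=O(|u|^2)$, such that for every $g\in\operatorname{ri}\partial f(\bar x)$
$$\nu(u)\ \text{ minimizes }\ v\mapsto f(\bar x+u+v)-g^\top v\ \text{ over }\mathcal V. \tag{1}$$
Third, $f(\bar x+u+\nu(u))=\bar f+\frac12u^\top Hu+o(|u|^2)$ with $H$ positive definite.

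**Lemma 2** *(i) Hypothesis (S)(a) implies (E).*

*(ii) Suppose that $f(x)=f_0(x)+\max_{a\in Z}a^\top\Phi(x)$ near $\bar x$, where $f_0$ and $\Phi$ are $C^3$ and $Z$ is compact and convex with $0$ in its interior. Suppose also that $\nabla f_0(\bar x)=0$, $\Phi(\bar x)=0$, the Jacobian $J$ of $\Phi$ at $\bar x$ is surjective, and $\nabla^2f_0(\bar x)$ is positive definite on $\ker J$. Then (E$_{1/4}$) holds.*

*Proof.* (i) Let $x=\bar x+u+\nu(u)$ and $w\in\mathcal V$. Taking the supremum over $g$ in (1) gives $f(x+w)\ge f(x)+\sigma(w)$. The subgradient inequality at $x+w$ and outer semicontinuity of $\partial f$ give $f(x+w)\le f(x)+\sigma(w)+o(|w|)$ as $(u,w)\to0$. Now replace $u$ by $\sqrt t\,u$ and take
$$w=tv-\nu(\sqrt t\,u)=t\big(v-\tfrac12Q(u,u)\big)+o(t),$$
where $Q$ is the second derivative of $\nu$ at $0$.

(ii) Here $\partial f(\bar x)=J^\top Z$, so $\mathcal U=\ker J$ and $0\in\operatorname{ri}\partial f(\bar x)$. Define the $\mathcal V$-valued map $Q$ by $JQ=-\nabla^2\Phi(\bar x)$ on $\mathcal U\times\mathcal U$. At the point $\bar x+\sqrt t\,u+tv$, Taylor's formula gives
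$$\Phi=tJ\big(v-\tfrac12Q(u,u)\big)+O(t^{3/2}),\qquad f_0=\bar f+\tfrac t2u^\top\nabla^2f_0(\bar x)u+O(t^{3/2}).$$
Hence $f_t-\varphi=O(\sqrt t)$ on bounded sets. □

### 2.2 Level sets and cutting planes

Suppose that (E) holds. In all estimates we take $\bar x=0$ and $\bar f=0$. This translation is harmless when rounding is introduced later, because only the size of a rounding error is used.

The functions $f_t$ are convex. On each bounded set they therefore converge uniformly and, for small $t$, have a common Lipschitz constant [Roc70, Theorems 10.6 and 10.8]. Taking the supremum of $|f_t-\varphi|$ over balls that grow slowly enough, we obtain a function $\eta=\eta(t)$ such that
$$\sqrt t\le\eta\to0\quad\text{and}\quad f_t-\varphi=O(\eta^2)\ \text{ on each bounded set}. \tag{2}$$
Under (E$_\beta$) we take $\eta=t^\beta$.

**Lemma 3** *Suppose that (E) holds.*

*(i) For each $\Gamma>0$ and all small $t$, the inequality $f(y)\le\Gamma t$ implies $\varphi(D_t^{-1}y)\le\Gamma+1$. In particular, $y_{\mathcal U}=O(\sqrt t)$ and $y_{\mathcal V}=O(t)$.*

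*(ii) There is $\bar t>0$ such that $|y|^2\le5\Lambda f(y)$ whenever $f(y)\le\bar t$. In particular, the minimizer is unique.*

*Proof.* The function $\varphi$ is continuous and coercive. For small $t$ we thus have $f_t>\Gamma$ on the compact set $\{\varphi=\Gamma+1\}$. If $\varphi(\zeta)>\Gamma+1$, the segment from $0$ to $\zeta$ meets that set. Convexity and $f_t(0)=0$ then give $f_t(\zeta)>\Gamma$, which proves (i).

With $\Gamma=1$, item (i) shows for all small $t$ that $f(y)\le t$ implies $|y|^2\le4\Lambda t+O(t^2)\le5\Lambda t$. This gives (ii). □

From now on, a statement about a point $y$ with $f(y)\le\Gamma t$ refers to the limit $t\downarrow0$. Its error terms are uniform in $y$ and in the subgradients chosen. Their constants may depend on $f$, $n$, $\Gamma$ and the other fixed parameters. To such a point we attach
$$u:=y_{\mathcal U}/\sqrt t,\qquad \chi:=\sqrt t\,u+\tfrac t2Q(u,u),\qquad B:=Q(u,\cdot):\mathcal U\to\mathcal V,$$
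and the complementary orthogonal subspaces
$$\mathcal N:=\{v-\sqrt t\,B^\top v:v\in\mathcal V\},\qquad \mathcal N^\perp=\{h+\sqrt t\,Bh:h\in\mathcal U\}. \tag{3}$$
Let $P$ be the orthogonal projector on $\mathcal N$. Since $u=O(1)$, we have $Pd=d_{\mathcal V}+O(\sqrt t\,|d|)$. The point $\chi$ plays the role of a primal track point, $\mathcal N$ that of the normal space there, and $\sqrt t\,Hu$ that of the dual track point.

**Lemma 4** *Suppose that (E) holds. Let $f(y)\le\Gamma t$, $z=y+O(t)$, $g\in\partial f(z)$ and $w:=(z-\chi)_{\mathcal V}/t$. Then $|g|\le\Lambda+o(1)$, $g_{\mathcal U}=O(\sqrt t)$, and*

*(i) $g^\top w=\sigma(w)+O(\eta)$;*

*(ii) $f(z)+g^\top(\chi-z)=f(\chi)+O(t\eta)$;*

*(iii) $(I-P)g=\sqrt t\,Hu+O(\sqrt t\,\eta)$.*

*These estimates persist if $f(z)$ and $g$ are perturbed by $O(t^2)$.*

*Proof.* The bound on $|g|$ follows from outer semicontinuity of $\partial f$. The point $\zeta:=D_t^{-1}z$ is bounded and can be written as
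$$\zeta=u'+\tfrac12Q(u',u')+w',\qquad u'=u+O(\sqrt t)\in\mathcal U,\quad w'=w+O(\sqrt t)\in\mathcal V.$$
The vector $g':=g_{\mathcal U}/\sqrt t+g_{\mathcal V}$ belongs to $\partial f_t(\zeta)$, so it is bounded. Hence $g_{\mathcal U}=O(\sqrt t)$. By (2),
$$\varphi(\zeta+d)-\varphi(\zeta)\ge g'^\top d-O(\eta^2)\quad\text{for bounded }d. \tag{4}$$
For $d=\pm w'$ the left side equals $\pm\sigma(w')$, which yields (i).

Next, (2) gives $f(z)-f(\chi)=t\sigma(w)+O(t\eta)$. Since $(z-\chi)_{\mathcal U}=O(t)$, we also have $g^\top(z-\chi)=t\,g^\top w+O(t^{3/2})$. So (ii) follows from (i).

Finally, take $d=h+Q(u',h)+\frac12Q(h,h)$, with $h\in\mathcal U$ and $|h|=\eta$. The left side of (4) is then $h^\top Hu'+\frac12h^\top Hh$. Therefore
$$\big(g_{\mathcal U}/\sqrt t+B^\top g_{\mathcal V}-Hu\big)^\top h\le O(\eta^2).$$
The direction of $h$ is arbitrary, so the vector in parentheses is $O(\eta)$. Thus
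$$g=\sqrt t\,Hu+(g_{\mathcal V}-\sqrt t\,B^\top g_{\mathcal V})+O(\sqrt t\,\eta).$$
The middle term lies in $\mathcal N$, and $PHu=O(\sqrt t)$. This proves (iii). Perturbations of size $O(t^2)$ are absorbed by all the error terms. □

## 3 Approximating track points without a stored bundle

The procedures below are defined for every convex $f$. They work at a scale $t\in\{1,16^{-1},16^{-2},\dots\}$. The symbol $[\,\cdot\,]$ denotes componentwise rounding to the nearest multiple of $t^2$, with a fixed rule for ties. All their other arithmetic is exact and rational.

### 3.1 Linear systems given by products

Let $K:\mathbb{R}^n\to\mathbb{R}^n$ be a routine that approximates multiplication by a matrix, and let $K^i$ be its $i$-fold composition. With $n^2$ evaluations of $K$ we compute $c_0:=1$ and
$$\tau_i:=\sum_{j=1}^ne_j^\top K^i(e_j),\qquad c_i:=\Big[\frac1i\sum_{l=1}^i(-1)^{l-1}c_{i-l}\tau_l\Big]\qquad(1\le i\le n). \tag{5}$$
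The indices $j$ are processed one at a time, so only $\tau$, $c$ and one working vector are held. Given $r$ with $c_r>0$, define a map $R$ by
$$d_0:=0,\qquad d_{i+1}:=[c_ib-K(d_i)]\quad(0\le i<r),\qquad R(b):=[d_r/c_r]. \tag{6}$$

For a symmetric positive semidefinite matrix $A$ with nonzero eigenvalues $\lambda_1,\dots,\lambda_m$, let $c_i(A)$ be their $i$th elementary symmetric function. Let $R_A$ act as the inverse of $A$ on the range of $A$, and as multiplication by $\sum_l1/\lambda_l$ on its kernel. Then $AR_A=R_AA$ is the orthogonal projector on the range of $A$.

**Lemma 5** *Suppose that $|K(d)-Ad|\le\delta(1+|d|)$ for all $d$, where $t^2\le\delta\le1$. Then $c_i=c_i(A)+O(\delta)$. If also $\lambda_l\ge\lambda>0$ for all $l$, $r=m$ and $\delta$ is small, then $|R_A|\le n/\lambda$ and $R(b)=R_Ab+O(\delta)$. The constants depend only on $n$, $\lambda$ and upper bounds for $|A|$ and $|b|$.*

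*Proof.* By induction, $K^i(e_j)=A^ie_j+O(\delta)$, so $\tau_i=\operatorname{tr}A^i+O(\delta)$. The first claim now follows from Newton's identities.

With exact data and no rounding, the recursion (6) gives
$$d_{i+1}=\sum_{l=0}^i(-1)^lc_{i-l}(A)A^lb,\qquad\text{and hence}\qquad c_m(A)b-Ad_m=\prod_{l=1}^m(\lambda_lI-A)\,b .$$
If $b$ is in the range of $A$, then so is $d_m$, and the last product vanishes. If $b$ is in the kernel and $m\ge1$, then $d_m=c_{m-1}(A)b$. Thus $d_m/c_m(A)=R_Ab$ for all $b$, and this is also true when $m=0$. The computed recursion has at most $n$ steps, each perturbed by $O(\delta)$, and $c_m(A)\ge\lambda^m$. This gives the estimate for $R(b)$. The bound on $|R_A|$ is immediate from its definition. □

### 3.2 The bundle subroutine

Fix a center $y$ and a power of two $\kappa$. For each of the $2n$ *tilts* $a=\pm e_j/\kappa$, make the run
$$z^0:=y,\qquad z^{l+1}:=z^l-t\big([g(z^l)]-a\big)\qquad(0\le l<\kappa^3). \tag{7}$$
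List the $M:=2n\kappa^3$ query points of these runs as $z_1,\dots,z_M$. Put $f_i:=[f(z_i)]$ and $g_i:=[g(z_i)]$, and define
$$\bar g:=\frac1M\sum_ig_i,\qquad C:=\frac1M\sum_i(g_i-\bar g)(g_i-\bar g)^\top,$$
$$b:=\frac1{Mt}\sum_i\big(f_i+g_i^\top(y-z_i)\big)(g_i-\bar g).$$

Neither the bundle nor $C$ is stored. A *sweep* repeats the runs (7). Since the oracle is repeatable, it produces the same triples $(z_i,f_i,g_i)$, one at a time. One sweep computes $\bar g$, and each further sweep can compute $b$ or a product $Cd$.

**Subroutine** $\mathrm{Track}(y,t,k)$. Carry out the following trial for $\kappa=1,2,4,\dots$, as long as $\kappa\le k$. Report failure if no trial is accepted.

*Coefficients.* Compute $\bar g$, $b$ and the numbers (5) for $K(d):=[Cd]$. Put $r:=\max\{i:c_i\ge\sqrt t\}$. With $R$ as in (6), define
$$\Pi(d):=d-C\,R(d),\qquad \alpha_i:=\frac{1-(g_i-\bar g)^\top R(\bar g)}{M}.$$

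*Tests.* Accept the trial if, for all $j\le n$ and $i\le M$,
$$|R(e_j)|\le\kappa^4,\qquad \big[f\big(y+t^{3/4}\Pi(e_j)\big)\big]\le[f(y)]+t,\qquad \alpha_i\ge0. \tag{8}$$
The $\alpha_i$ are formed and checked one at a time during a sweep.

*Output.* On acceptance, return $\hat p:=[y-tR(b)]$, $\hat s:=\Pi(\bar g)$ and
$$\hat\varepsilon:=\sum_i\alpha_i\Big([f(\hat p)]-f_i-g_i^\top(\hat p-z_i)+t^2\big(2+|\hat p-z_i|_1\big)\Big). \tag{9}$$
Also return $(y,t,\kappa,\bar g,c,r)$, from which $\Pi$ can be evaluated again. □

The map $\Pi$ is meant to project on the tangent space $\mathcal N^\perp$. The second test in (8) detects a kink that the bundle has missed, because along such a direction $f$ rises by order $t^{3/4}$. The third test makes the output a valid aggregate cutting plane, as we now show.

**Lemma 6** *For every convex $f$, an accepted trial satisfies $\hat\varepsilon\ge t^2$ and*
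$$f(x)\ge f(\hat p)-\hat\varepsilon+\hat s^\top(x-\hat p)-t^2|x-\hat p|_1\quad\text{for all }x.$$

*Proof.* We have $\alpha_i\ge0$, $\sum_i\alpha_i=1$ and $\sum_i\alpha_ig_i=\bar g-CR(\bar g)=\hat s$. Let
$$\varepsilon_i:=f(\hat p)-f(z_i)-g(z_i)^\top(\hat p-z_i)\ge0 .$$
Each rounding error is at most $t^2/2$, so the factor multiplying $\alpha_i$ in (9) is at least $\varepsilon_i+t^2$. The subgradient inequality at $z_i$ gives
$$f(x)\ge f(\hat p)-\varepsilon_i+g_i^\top(x-\hat p)-t^2|x-\hat p|_1 .$$
Averaging with the weights $\alpha_i$ proves both claims. □

## 4 The linear-storage $\mathcal{VU}$-algorithm

The algorithm keeps a *record*, consisting of a point and an upper bound on its objective value. A pair that is *offered* replaces the record if its bound is smaller. The scale $t_k$ serves as an estimate of the optimality gap of the record.

**Algorithm 7**

**Initialization.** Choose a rational point $x_1$. Set the record to $(x_1,+\infty)$, and set $q_1:=x_1$, $t_1:=1$, $i:=1$ and $k:=1$.

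**Tangent space.** Put $t:=t_k$ and $y:=[x_k]$. Call $\mathrm{Track}(y,t,k)$, and keep its vector $\hat s$ and its map $\Pi$. Below, $\hat s(z)$ denotes the vector returned by $\mathrm{Track}(z,t,k)$.

**$\mathcal U$-Step.** For $d\in\mathbb{R}^n$ let $\mu:=1+|d|_1$ and $d':=[d/\mu]$, and define
$$\tilde K(d):=\Big[\mu\Big(\frac{\hat s\big(y+\sqrt t\,\Pi(d')\big)-\hat s(y)}{\sqrt t}+d'-\Pi(d')\Big)\Big]. \tag{10}$$
Apply (5) and (6) to $\tilde K$ with $r=n$, and call the results $\tilde c_l$ and $\tilde R$. Set
$$\Delta:=-\tilde R\big(\hat s(y)/\sqrt t\big),\qquad y^+:=y+\sqrt t\,\Pi(\Delta).$$

**$\mathcal V$-Step.** Call $\mathrm{Track}(y^+,t,k)$ to obtain $(\hat p,\hat s,\hat\varepsilon)$. Offer $(\hat p,[f(\hat p)]+t^2)$ and set $\theta_k:=\hat\varepsilon+|\hat s|^2$.

If any call of Track fails, or if $\tilde c_n\le0$, abandon these three steps at once and set $\theta_k:=+\infty$.

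**Safeguard.** Do the following once for each oracle call made in the three steps above. Call the oracle at $q_i$ and offer $(q_i,F_i)$, where $f(q_i)\le F_i\le f(q_i)+1/i$. Set
$$\gamma_i:=\frac{g(q_i)}{\max\{1,|g(q_i)|\}},\qquad q_{i+1}:=q_i-\frac{\gamma_i}{\sqrt i}+\xi_i,\qquad|\xi_i|\le i^{-2},$$
and increase $i$ by one. The two tolerances account for rounding, and this step is carried out with $O(\log(2ni))$ binary places.

**Loop.** Let $x_{k+1}$ be the record point. Let $t_{k+1}$ be the least integer power of $16$ that is at least $\min\{t_k,\theta_k,(k+1)^{-1/4}\}$. Increase $k$ by one and return to *Tangent space*. □

**Remark 8** (*i*) Every iteration is finite. Lemma 6 gives $\theta_k\ge t_k^2$, so $t_{k+1}$ is well defined.

(*ii*) The routine (10) approximates $d\mapsto Hd_{\mathcal U}+d_{\mathcal V}$. Thus the Newton step is computed without a basis for $\mathcal U$.

(*iii*) One random translation removes the need for repeatability. If the algorithm is applied to $f(\cdot+\xi)$, it queries $f$ only on the countable set $\xi+\mathbb{Q}^n$. For almost every $\xi$, the function $f$ is differentiable at every point of this set, and the oracle has no choice to make. □

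**Lemma 9** *Algorithm 7 can be run with an absolute constant number of $n$-vectors and scalars. The number of operations in an iteration is at most an absolute constant times $n$ times its number of oracle calls.*

*Proof.* The procedures are nested to a fixed depth. The main loop runs (5) and (6) for $\tilde K$. An evaluation of $\tilde K$ calls $\Pi$ and Track, which run (5) and (6) for $K$. An evaluation of $K$ is a sweep. Each level holds a fixed number of vectors and scalars, counting the arrays $\tau$ and $c$ as vectors, and releases its workspace on return.

A sweep and a safeguard step use $O(n)$ operations per call. Every evaluation of $K$ or $\tilde K$, and every probe in (8), includes a call and is accompanied by $O(n)$ other operations. The $O(n^2)$ operations that produce $c$ from $\tau$ follow $n^2$ such evaluations. □

## 5 Convergence properties of the algorithm

Let $N_k$ be the number of oracle calls made before iteration $k$, including all repeated calls. Half of them are safeguard calls, and $N_k\ge2(k-1)$.

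### 5.1 Global convergence

Global convergence comes from the safeguard. The argument is the classical one for normalized subgradient steps; compare [Nes04, Section 3.2].

**Theorem 10** *For every convex $f$, we have $f(x_k)\to\inf f$. If $f$ has a minimizer, then $f(x_k)-\min f=O(\log N_k/\sqrt{N_k})$. If the minimizer is unique, then $\{q_i\}$ is bounded.*

*Proof.* Fix $x$ and put $\omega_i:=\gamma_i^\top(q_i-x)$. Since $|q_i-x|=O(\sqrt i)$,
$$|q_{i+1}-x|^2\le|q_i-x|^2-2\omega_i/\sqrt i+O(1/i). \tag{11}$$
Summation gives
$$\sum_{i\le N}(\omega_i+1/i)/\sqrt i\le O(\log N). \tag{12}$$

Let $L\ge1$ be a Lipschitz constant for $f$ on the unit ball about $x$. For $\delta\in[0,1]$,
$$\omega_i\le\delta\quad\Longrightarrow\quad f(q_i)\le f(x)+L\delta. \tag{13}$$
Indeed, if $|g(q_i)|\le1$, this is the subgradient inequality. Otherwise $|\gamma_i|=1$, and $f(x+\delta\gamma_i)\ge f(q_i)+|g(q_i)|(\delta-\omega_i)\ge f(q_i)$.

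By (12), $\liminf\omega_i\le0$, so (13) gives $\liminf F_i\le f(x)$. Since $f(x_k)\le\min_{i\le N_k/2}F_i$ and $x$ is arbitrary, the first claim follows.

If $x$ is a minimizer, then every $\omega_i\ge0$. By (12), some $i\le N$ has $\omega_i+1/i=O(\log N/\sqrt N)$, and (13) gives the rate.

If $x$ is the unique minimizer, the level sets of $f$ are bounded. By (13), either $f(q_i)\le f(x)+L$ or $\omega_i>1$. In the second case, (11) shows for large $i$ that the distance to $x$ decreases. Each step has length at most $2$, so $\{q_i\}$ is bounded. □

### 5.2 Superlinear convergence

We first check that the scale eventually bounds the gap. The number $\theta_k$ is the usual optimality measure of bundle methods. A related bound under quadratic growth is [LZ26, Proposition 3.1].

**Lemma 11** *If (E) holds, then $t_k\to0$ and $f(x_k)-\bar f\le24\Lambda t_k$ for all large $k$.*

*Proof.* By induction, $t_k$ is the least power of $16$ that is at least $\min\{k^{-1/4},\theta_1,\dots,\theta_{k-1}\}$. Hence $t_k\to0$. If $t_k\ge k^{-1/4}$ and $k$ is large, the bound follows from Theorem 10.

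Otherwise $\theta:=\theta_j\le t_k$ for some $j<k$. Let $\hat p$ be the point offered in the $\mathcal V$-step of iteration $j$. For large $k$ we have $t_j^2\le\theta\le1/n$, so $\sqrt n\,t_j^2\le\sqrt\theta$. Lemma 6 with $x=\bar x=0$ gives
$$f(\hat p)\le\theta+2\sqrt\theta\,|\hat p|.$$
Choose $p$ on the segment from $0$ to $\hat p$ with $f(p)=\min\{f(\hat p),\bar t\}$. By convexity, the same inequality holds for $p$. Lemma 3(ii) then gives
$$f(p)\le\theta+2\sqrt{5\Lambda\theta f(p)}\le\theta+10\Lambda\theta+\tfrac12f(p).$$
Thus $f(p)\le22\Lambda\theta$, which is less than $\bar t$ for large $k$. It follows that $f(\hat p)=f(p)$. The bound offered with $\hat p$ was therefore at most $22\Lambda\theta+2t_j^2\le24\Lambda t_k$. □

The next proposition collects the estimates proved in Appendix A.

**Proposition 12** *Suppose that (E) holds.*

*(i) Let $\Gamma\ge1$, $f(y)\le\Gamma t$ and $k\ge400n\Lambda^4\Gamma$. For small $t$, $\mathrm{Track}(y,t,k)$ accepts some $\kappa\le400n\Lambda^4\Gamma$. Its output satisfies*
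$$\hat p=\chi+O(t\eta),\qquad \hat s=\sqrt t\,Hu+O(\sqrt t\,\eta),\qquad \hat\varepsilon=O(t\eta), \tag{14}$$
*and, for bounded $d$,*
$$\Pi(d)=d_{\mathcal U}+O(\sqrt t),\qquad D_t^{-1}\big(\sqrt t\,\Pi(d)\big)=d_{\mathcal U}+Q(u,d_{\mathcal U})+O(\eta). \tag{15}$$

*(ii) For large $k$, we have $\theta_k=O(t_k\eta(t_k))$, and $N_{k+1}-N_k$ is at most an absolute constant times $n^8\Lambda^{24}$.*

*(iii) For large $k$, the number of bits in each number held during iteration $k$ is at most an absolute constant times $\log(1/t_k)$.*

*Proof.* Let $\kappa_0$ be the least power of two that is at least $200n\Lambda^4\Gamma$. By Lemma 17, the trial $\kappa_0$ is accepted if it is reached. Only finitely many values of $\kappa$ are therefore involved. Lemmas 16 and 15 apply to whichever one is accepted, and give (i). Items (ii) and (iii) are Lemmas 18 and 19. □

We can now state the main result.

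**Theorem 13** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex, with a repeatable oracle. Suppose that a minimizer $\bar x$ satisfies (E), as it does under (S)(a). There is an absolute constant $\bar c$ such that Algorithm 7, run with the storage and work of Lemma 9, has the following properties.*

*(i) We have $t_{k+1}=o(t_k)$ and, for all large $k$,*
$$f(x_k)-\bar f\le24\Lambda t_k,\qquad|x_k-\bar x|^2\le120\Lambda^2t_k,\qquad N_{k+1}-N_k\le\bar c\,n^8\Lambda^{24}.$$
*In particular, $|x_k-\bar x|^{1/N_{k+1}}\to0$, so convergence is R-superlinear in the total number of oracle calls.*

*(ii) The points $p_k:=x_k+(t_{k-1}t_k)^{1/4}e_1$ satisfy $p_{k+1}-\bar x=o(|p_k-\bar x|)$.*

*(iii) For all small $\varepsilon$, an iterate with $f(x_k)-\bar f\le\varepsilon$ is reached without ever holding more than $\bar c\,n\log(1/\varepsilon)$ bits.*

*(iv) If (E$_\beta$) holds, then $t_{k+1}=O(t_k^{1+\beta})$. For all small $\varepsilon$, the iterate in (iii) is reached within $\bar c\,\beta^{-1}n^8\Lambda^{24}\log\log(1/\varepsilon)$ oracle calls.*

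*How large $k$ and how small $\varepsilon$ must be depends on $f$, the oracle and $x_1$.*

*Proof.* (i) By Proposition 12(ii), $t_{k+1}\le16\theta_k=O(t_k\eta(t_k))=o(t_k)$. The three bounds follow from Lemma 11, Lemma 3(ii) and Proposition 12(ii). The last assertion holds because $t_k^{1/k}\to0$ and $N_{k+1}=O(k)$.

(ii) We have $|x_k-\bar x|=O(\sqrt{t_k})=o\big((t_{k-1}t_k)^{1/4}\big)$. Therefore
$$\frac{|p_{k+1}-\bar x|}{|p_k-\bar x|}=(1+o(1))\Big(\frac{t_{k+1}}{t_{k-1}}\Big)^{1/4}\to0 .$$

(iii) Let $k$ be the first index with $24\Lambda t_k\le\varepsilon$. It tends to infinity as $\varepsilon\downarrow0$, so for small $\varepsilon$ item (i) gives $f(x_k)-\bar f\le\varepsilon$. Every earlier iteration $j$ has $t_j>\varepsilon/(24\Lambda)\ge\varepsilon^2$. Lemma 9 and Proposition 12(iii) give the memory bound for all these iterations except a fixed initial set. The memory used by that set does not depend on $\varepsilon$.

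(iv) Now $\eta=t^\beta$, which gives the first claim. Hence $t_{k+1}\le t_k^{1+\beta/2}$ for large $k$. The index in (iii) is thus at most $\log\log(1/\varepsilon)/\log(1+\beta/2)$ plus a number independent of $\varepsilon$. Item (i) converts this into the bound on calls. □

**Remark 14** (*i*) Item (ii) recovers the Q-superlinear form of the conclusion of [MS05, Theorem 15]. The shift only prevents an iterate from being unusually close to $\bar x$ by accident. The substantive rate statement is item (i).

(*ii*) The order of the memory bound is optimal, by a counting argument of the kind used in [WS19]. Consider the functions $|x-z|^2$ with $z\in[0,1]^n$, all of which satisfy (E). If an answer is read from at most $\frac n4\log_2(1/\varepsilon)$ bits, there are at most $2\varepsilon^{-n/4}$ possible answers. The set of $z$ for which one of them is $\varepsilon$-optimal has volume at most $2^{n+1}\varepsilon^{n/4}$. These volumes are summable along $\varepsilon=2^{-j}$. For almost every $z$, that many bits are therefore insufficient for all large $j$. □

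## Concluding remarks

At a strong minimizer with a primal-dual track, superlinear convergence requires no stored bundle, basis or Hessian. A repeatable oracle can reproduce all three on demand. Moreover, the algorithm itself secures the accuracy of its approximations, which [MS05] had to assume.

The price is repeated evaluation. The bound $n^8\Lambda^{24}$ results from nesting simple procedures, and we have not tried to optimize it. We give no estimate of when the superlinear phase begins, and we report no numerical experiments. Algorithm 7 should be read as a proof that the two resource bounds are compatible. Whether they remain compatible with a number of calls per iteration close to $n$, or without the condition $0\in\operatorname{ri}\partial f(\bar x)$, is not settled here.

## References

[BPR20] J. Bolte, E. Pauwels, and R. Ríos-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. arXiv:2006.00098, 2020.

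[BZJ23] M. Blanchard, J. Zhang, and P. Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096, 2023.

[CD22] V. Charisopoulos and D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.

[Coh72] A.I. Cohen. Rate of convergence of several conjugate gradient algorithms. *SIAM J. Numer. Anal.*, 9:248–259, 1972.

[Dec65] H.P. Decell. An application of the Cayley-Hamilton theorem to generalized matrix inversion. *SIAM Review*, 7:526–528, 1965.

[DJ22] D. Davis and L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064, 2022.

[DSS09] A. Daniilidis, C. Sagastizábal, and M. Solodov. Identifying structure of nonsmooth convex functions by the bundle technique. *SIAM J. Optim.*, 20:820–840, 2009.

[GU26a] B. Gebken and M. Ulbrich. Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236, 2026.

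[GU26b] B. Gebken and M. Ulbrich. Enclosing minima in nonsmooth optimization via trust regions of higher-order cutting-plane models. arXiv:2603.23261, 2026.

[LOS00] C. Lemaréchal, F. Oustry, and C. Sagastizábal. The $\mathcal U$-Lagrangian of a convex function. *Trans. Amer. Math. Soc.*, 352:711–729, 2000.

[LW19] A. Lewis and C. Wylie. A simple Newton method for local nonsmooth optimization. arXiv:1907.11742, 2019.

[LZ26] Z. Lin and Z. Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.

[MS05] R. Mifflin and C. Sagastizábal. A $\mathcal{VU}$-algorithm for convex minimization. *Math. Program.*, 104:583–608, 2005.

[MSSV22] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260, 2022.

[Nes04] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

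[Roc70] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[WS19] B. Woodworth and N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. arXiv:1907.00762, 2019.

## Appendix A: Estimates for the superlinear phase

Condition (E) is assumed throughout. The first three lemmas concern one trial of Track, with $\kappa$ and $\Gamma\ge1$ fixed and $f(y)\le\Gamma t$.

Subgradients are locally bounded and each run has a fixed length, so all points in (7) are $y+O(t)$. Lemma 4 therefore applies to each $(z_i,f_i,g_i)$. Its item (iii) gives $(I-P)(g_i-\bar g)=O(\sqrt t\,\eta)$, and hence
$$C=A+O(\sqrt t\,\eta),\qquad\text{where } A:=PCP=O(1). \tag{16}$$
Let $m:=\dim\mathcal V$. Let $\lambda$ be the least eigenvalue of the restriction of $A$ to $\mathcal N$, with $\lambda:=1$ if $m=0$. We begin by showing that a lower bound on $\lambda$ is enough for accuracy.

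**Lemma 15** *Suppose that $\lambda$ is bounded below by a positive constant. For small $t$ we have $r=m$, and for bounded $d$ both $R(d)=R_Ad+O(\sqrt t\,\eta)$ and (15) hold. If the trial is accepted, then (14) holds.*

*Proof.* The range of $A$ is $\mathcal N$. By (16), Lemma 5 applies with $\delta=O(\sqrt t\,\eta)$. It gives $c_m\ge\lambda^m-o(1)$ and $c_i=o(\sqrt t)$ for $i>m$. Hence $r=m$, and the estimate for $R$ follows. Since $AR_A=P$,
$$\Pi(d)=(I-P)d+O(\sqrt t\,\eta). \tag{17}$$
By (3), $(I-P)d=h+\sqrt t\,Bh$ with $h\in\mathcal U$ and $h=d_{\mathcal U}+O(\sqrt t)$. Thus $\sqrt t\,\Pi(d)=D_t(h+Bh)+O(t\eta)$, which gives (15).

The estimate for $\hat s=\Pi(\bar g)$ follows from (17) and Lemma 4(iii).

For $\hat p$, write $y-\chi=tw$, where $w\in\mathcal V$ is bounded. Lemma 4(ii) gives
$$f_i+g_i^\top(y-z_i)=f(\chi)+t\,g_i^\top w+O(t\eta).$$
Because $\sum_i(g_i-\bar g)=0$, we obtain $b=Cw+O(\eta)=Aw+O(\eta)$. Therefore $R(b)=Pw+O(\eta)=w+O(\eta)$, and $\hat p=\chi+O(t\eta)$.

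Finally, Lemma 4(ii) and local Lipschitz continuity of $f$ show that each factor multiplying $\alpha_i$ in (9) is $O(t\eta)$. On acceptance the $\alpha_i$ are convex weights, so $\hat\varepsilon=O(t\eta)$. □

Next we show that the tests reject every bundle with too small a value of $\lambda$.

**Lemma 16** *For small $t$, an accepted trial has $\lambda\ge1/(2\sqrt n\,\kappa^4)$.*

*Proof.* We may assume that $m\ge1$. The first test in (8) gives $\Pi(e_j)=O(1)$. The second gives $f(y+t^{3/4}\Pi(e_j))\le(\Gamma+2)t$. By Lemma 3(i), both this point and $y$ have $\mathcal V$-component $O(t)$. Hence $\Pi(e_j)_{\mathcal V}=O(t^{1/4})$.

Let $v\in\mathcal N$ be a unit vector with $Av=\lambda v$. Since $v_{\mathcal U}=O(\sqrt t)$, we have $v^\top\Pi(e_j)=o(1)$. Then (16) gives
$$v^\top e_j=v^\top\Pi(e_j)+v^\top CR(e_j)=\lambda\,v^\top R(e_j)+o(1).$$
Choosing $j$ with $|v^\top e_j|\ge1/\sqrt n$ yields $1/\sqrt n\le\lambda\kappa^4+o(1)$. □

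The tilts ensure that a sufficiently large bundle passes the tests.

**Lemma 17** *If $\kappa\ge200n\Lambda^4\Gamma$, then the trial is accepted for all small $t$.*

*Proof.* Consider the run with tilt $a$. Put $g^l:=[g(z^l)]$ and $w^l:=(z^l-\chi)_{\mathcal V}/t$, so that
$$w^{l+1}=w^l-(g^l-a)_{\mathcal V}.$$
Lemma 3(i) gives $\sigma(w^0)\le2\Gamma$, and hence $|w^0|\le2\Lambda\Gamma$. We have $|a|\le1/(4\Lambda)$. For small $t$, Lemma 4 therefore gives
$$|g^l-a|\le\tfrac32\Lambda,\qquad (g^l-a)^\top w^l\ge\frac{|w^l|}{2\Lambda}-o(1).$$
Consequently,
$$|w^{l+1}|^2\le|w^l|^2-|w^l|/\Lambda+4\Lambda^2 .$$
If $|w^l|\ge4\Lambda^3$, the norm does not increase. Otherwise $|w^{l+1}|\le6\Lambda^3$. So $|w^l|\le W:=6\Lambda^3\Gamma$ for $0\le l\le\kappa^3$.

Let $\bar g_a$ be the average of the $g^l$ over this run. Telescoping, and then averaging over the tilts, which sum to zero, gives
$$|(\bar g_a-a)_{\mathcal V}|\le2W/\kappa^3,\qquad|\bar g_{\mathcal V}|\le2W/\kappa^3. \tag{18}$$
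For a unit vector $v\in\mathcal V$, the root mean square of $v^\top a$ over the tilts is $1/(\kappa\sqrt n)$. Jensen's inequality, the triangle inequality and (18) now give
$$\sqrt{v^\top Cv}\ \ge\ \Big(\frac1{2n}\sum_a\big(v^\top(\bar g_a-\bar g)\big)^2\Big)^{1/2}\ \ge\ \frac1{\kappa\sqrt n}-\frac{4W}{\kappa^3}\ \ge\ \frac1{2\kappa\sqrt n}.$$
Each unit vector of $\mathcal N$ is within $O(\sqrt t)$ of a unit vector of $\mathcal V$. Hence $\lambda\ge1/(5n\kappa^2)$ for small $t$, and Lemma 15 applies.

It remains to check the three tests. First,
$$|R(e_j)|\le n/\lambda+o(1)\le5n^2\kappa^2+o(1)<\kappa^4 .$$
Second, (15) gives $D_t^{-1}(t^{3/4}\Pi(e_j))=O(t^{1/4})$. The common Lipschitz bound for the $f_t$ then yields
$$f\big(y+t^{3/4}\Pi(e_j)\big)-f(y)=O(t^{5/4})=o(t).$$
Third, $\bar g=P\bar g_{\mathcal V}+o(1)$, and $R_A$ has norm at most $1/\lambda$ on $\mathcal N$. By (18), $|R(\bar g)|\le10nW/\kappa+o(1)$. Since $|g_i-\bar g|\le2\Lambda+o(1)$,
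$$|(g_i-\bar g)^\top R(\bar g)|\le\frac{120n\Lambda^4\Gamma}{\kappa}+o(1)<1 .$$
So every $\alpha_i$ is positive. □

These three lemmas establish Proposition 12(i), which we now apply to a complete iteration.

**Lemma 18** *For large $k$, iteration $k$ is not abandoned, $\theta_k=O(t_k\eta(t_k))$, and its number of oracle calls is at most an absolute constant times $n^8\Lambda^{24}$.*

*Proof.* Write $t=t_k$. By Lemma 11, the point $y=[x_k]$ satisfies $f(y)\le25\Lambda t$ for large $k$. So Proposition 12(i) applies at $y$. Write $D_t^{-1}y=u+\frac12Q(u,u)+w$ with $w\in\mathcal V$. Lemma 3(i) gives $|u|^2\le52\Lambda^2$ and $\sigma(w)\le26\Lambda$.

For $|d|\le8\Lambda$, put $y_d:=y+\sqrt t\,\Pi(d)$ and $h:=d_{\mathcal U}$. By (15),
$$D_t^{-1}y_d=(u+h)+\tfrac12Q(u+h,u+h)+\big(w-\tfrac12Q(h,h)\big)+O(\eta).$$
It follows that
$$f(y_d)/t\le128\Lambda^3+26\Lambda+32\Lambda^4+o(1)\le200\Lambda^4 .$$
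Proposition 12(i), with $\Gamma=200\Lambda^4$, thus applies uniformly at all the points $y_d$. At each of them Track accepts some $\kappa\le8\cdot10^4\,n\Lambda^8$ and returns
$$\hat s(y_d)=\sqrt t\,H(u+d_{\mathcal U})+O(\sqrt t\,\eta),\qquad\hat\varepsilon=O(t\eta). \tag{19}$$

Let $\tilde Hd:=Hd_{\mathcal U}+d_{\mathcal V}$. This operator is symmetric, with eigenvalues in $[1/\Lambda,\Lambda]$. In (10) we have $|d'|\le2$ for small $t$. By (14), (15) and (19),
$$|\tilde K(d)-\tilde Hd|\le O(\eta)(1+|d|)\quad\text{for all }d.$$
Lemma 5 gives $\tilde c_n=\det\tilde H+O(\eta)>0$ and
$$\Delta=-\tilde H^{-1}Hu+O(\eta)=-u+O(\eta).$$
In particular, $|\Delta|\le8\Lambda$. Applying (19) at $y^+=y_\Delta$ gives $\hat s(y^+)=O(\sqrt t\,\eta)$, and hence $\theta_k=O(t\eta)$.

In the following count all constants are absolute. A trial uses $O(n^2)$ sweeps and $O(n)$ other calls, which is $O(n^3\kappa^3)$ calls in all. Summing over powers of two, a call of Track costs $O(n^6\Lambda^{24})$. An evaluation of $\Pi$ uses at most $n+1$ sweeps, so it obeys the same bound. The iteration uses Track and $\Pi$ a total of $O(n^2)$ times, and the safeguard doubles the number of calls. □

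**Lemma 19** *For large $k$, the number of bits in each number held during iteration $k$ is at most an absolute constant times $\log(1/t_k)$.*

*Proof.* Write $t=t_k$. We first bound magnitudes. By the proof of Lemma 18, the values of $\kappa$ that are tried stay bounded, as do all bundle points and oracle answers there. In every trial, including a rejected one, the vector $b$ is bounded by Lemma 4(ii). The numbers $\tau_i$, $c_i$ and the vectors $d_i$ in (5) and (6) are bounded too. Since $c_r\ge\sqrt t$, the values of $R$ and $\Pi$ are $O(t^{-1/2})$, and the probe points in (8) stay bounded. The quantities in the recursions for $\tilde K$ are bounded by Lemma 5. Allowing for squared norms and division by $t$, every number in the three main steps is $O(1/t)$. For large $k$ it is therefore less than $t^{-2}$ in absolute value.

Next we bound denominators. Let $\bar M$ be the largest bundle size in the iteration. Every $\kappa$ and $M$ in use divides $\bar M$, and $\bar M\le1/t$ for large $k$. The quotients by $i$, $c_r$ and $\mu$ in (5), (6) and (10) are rounded at once. So are the values of $K$ and $\tilde K$ and each step of (6). The recursion (7) only accumulates sums. Every other number is thus obtained from rounded numbers by additions and by an absolutely bounded depth of multiplications and divisions by $\kappa$, $M$ or $t^{1/4}$. It is an integer multiple of $(t^{1/4}/\bar M)^{l}$ for an absolute exponent $l$. This proves the claim for the three main steps.

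By Lemma 18, $N_{k+1}=O(k)$ and $t_{k+1}=o(t_k)$, so $k=o(\log(1/t_k))$. The safeguard iterates are bounded, by Theorem 10 and Lemma 3(ii). The safeguard and the counters therefore need $o(\log(1/t_k))$ bits per number. The record is bounded, and was produced either by the safeguard or by rounding at a scale $t_j\ge t_k$. Finally, $t_{k+1}\ge t_k^2$ for large $k$. These remaining numbers obey the same bound. □
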